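# THE MASS AT CENSORED VALUES IN NONPARAMETRIC ESTIMATION FOR RENEWAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Independent stationary renewal processes are observed through windows of bounded iid lengths. The lifetime distribution is continuous and gives probability $\sigma>0$ to lifetimes that no window can contain. We show that the number of censored values receiving mass from Vardi's maximum likelihood estimator converges in law to one plus a Poisson variable with mean $0.2271\ldots$, whatever the two distributions are. These values divide the mass $\sigma$ in random proportions, whose limit law we find. Under regularity conditions at the edge of the window, their total mass has a normal or stable limit and estimates $\sigma$ at a locally optimal rate.

## 1. Introduction

We consider the question of which observations receive mass from the nonparametric maximum likelihood estimator (MLE) of a lifetime distribution $F$, when stationary renewal processes are seen through finite windows. The Kaplan–Meier estimator charges the complete lifetimes and at most one censored value, the largest. For the RT estimator of Vardi (1982) the situation is less clear. The numerical example in his Section 4.4 gives no mass to censored values, but he follows it with a small data set in which a censored value gets half of the mass. How often does this happen in large samples?

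We answer this for continuous $F$ and iid window lengths with upper endpoint $b<\infty$, assuming $\sigma=1-F(b)>0$. The probability that a censored value other than the largest singly censored one receives mass tends to $0.2032\ldots$. This is the extinction probability of a branching process with Poisson offspring of mean 2. The masses involved do not tend to zero.

The closest earlier work is Soon and Woodroofe (1996). They extended the RT estimator to continuous time and proved its consistency for the mean and for $F$ on $[0,b)$. For the related line segment problem of Laslett (1982), Wijers (1995) proved consistency, and van der Laan (1996) obtained efficiency after grouping the data to remove a singularity at the edge of the window; see Gill and Keiding (2010). We study the unmodified estimator at that edge. Our limit is related to the boundary behavior of the MLE of a decreasing density, studied by Woodroofe and Sun (1993) and Kulikov and Lopuhaä (2006). We know of no earlier limit law for the number or the sizes of the atoms at censored values in the renewal problem.

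Section 2 defines the estimator and states the results. The Poisson law is proved in Section 3. In Section 4 we sharpen consistency to the usual square-root rate, for the mean and on compact subsets of $[0,b)$, and obtain an expansion at the edge. Section 5 uses the expansion, under additional conditions near $b$, to estimate $\sigma$. Section 6 discusses how to read the output of the RT algorithm.

## 2. The problem and the results

**2.1 The observations.** We observe $K$ independent stationary renewal processes with lifetime distribution $F$ on $(0,\infty)$. The window lengths are iid copies of a positive variable $B$, independent of the processes. Put

$$S=1-F,\qquad G(t)=\int_t^\infty S,\qquad q(t)=P(B>t),\qquad g(t)=\int_t^\infty q .$$

Throughout the paper we assume:

**(A)** $F$ is continuous, $\mu=G(0)<\infty$, $b=\sup\{t:q(t)>0\}<\infty$, and $\sigma=S(b)>0$.

There are three kinds of observations. Gaps between failures in the same window are *complete lifetimes* $x$. The first and last pieces of a window that contains a failure are *singly censored values* $c$. An *empty window* supplies its length $w$. Let $X,C,W$ be the corresponding counting measures. With $n=K/\mu$, stationarity gives

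$$EX(dt)=ng(t)F(dt),\qquad EC(dt)=2nq(t)S(t)\,dt,\qquad EW(dt)=nG(t)P(B\in dt).\tag{2.1}$$

Integration by parts then gives

$$E(X+C)(t,b]=ng(t)S(t)+n\int_t^b qS,\qquad EW(t,b]=nq(t)G(t)-n\int_t^b qS.\tag{2.2}$$

Let $N$ be the total number of failures, so that there are $N+K$ observations. The number of failures in one window has finite moments of all orders. Almost surely, ties occur only among the $w$'s. Since the observations from a window add up to its length,

$$\text{each window supplies at most one observation larger than } b/2.\tag{2.3}$$

We write $c_1>c_2>\cdots$ for the singly censored values and $\xi$ for the largest complete lifetime, with $\xi=0$ if there is none.

**2.2 The estimator.** Vardi allows an extra support point $M$ and recommends taking it very large. As in Soon and Woodroofe (1996), we dispense with this constant. For a distribution $\tilde F$ on $(0,\infty)$ with finite mean and a number $\nu\ge0$, put $\tilde S(t)=\tilde F[t,\infty)$, $\tilde G(t)=\nu+\int_t^\infty\tilde S$, and

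$$\mathcal L(\tilde F,\nu)=\tilde G(0)^{-K}\prod_x\tilde F\{x\}\prod_c\tilde S(c)\prod_w\tilde G(w).\tag{2.4}$$

For $\nu=0$ this is Vardi's likelihood. A positive $\nu$ represents the limit of a mass $\nu/M$ at $M$ as $M\to\infty$.

The *RT estimator* is any measurably chosen maximizer $(\hat F,\hat\nu)$ of (2.4). Define $\hat S$, $\hat G$ and $\hat\mu=\hat G(0)$ accordingly, and let

$$A(t)=\frac K{\hat\mu}-\int_{(0,t]}\frac{dW}{\hat G},\qquad H(t)=N+\int_0^tA-\int_{(0,t]}\frac{dC}{\hat S}.$$

**Lemma 2.1.** *If a failure is observed, a maximizer exists, and every maximizer satisfies*

$$H\ge0,\qquad H\,d\hat F=dX,\qquad A\ge0,\qquad \hat\nu A(b)=0.\tag{2.5}$$

These are the Kuhn–Tucker conditions. The proof is in the Appendix.

Let $\Omega_K$ be the event that $\xi<c_1<\max w$, and put

$$U(t)=H(t)\hat S(t+),\qquad V(t)=A(t)\hat G(t).$$

A *censored atom* is an atom of $\hat F$ that is not a complete lifetime.

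**Lemma 2.2.** *On $\Omega_K$, $\hat F$ is carried by the complete lifetimes and by singly censored values at which $H=0$. Its largest atom is $c_1$, and $\hat\nu>0$. Moreover,*

$$A(t)=\int_{(t,b]}\frac{dW}{\hat G},\qquad H(t)=\int_{(t,c_1]}\frac{dC}{\hat S}-\int_t^{c_1}A\qquad(t\le c_1),\tag{2.6}$$

$$U(t)=(X+C)(t,b]-\int_t^bA\hat S,\qquad V(t)=W(t,b]+\int_t^bA\hat S\qquad(t\le b),\tag{2.7}$$

$$\hat S(t_2)\le\hat S(t_1)\prod_{t_1\le x<t_2}\frac{U(x)}{U(x)+1}\qquad(t_1<t_2).\tag{2.8}$$

*Equality holds in (2.8) if $U>0$ on $[t_1,t_2]$.*

**Proof.** We have $A>0$ on $[0,\max w)$ and $A\ge 0$ afterwards. Thus the nonnegative function $H$ can vanish only at its downward jumps, and (2.5) gives the first assertion.

Since $\hat S(c_1)>0$, the point $c_1$ is an atom and $H(c_1)=0$. Also $\hat\nu=\hat G(\max w)>0$, so $A(b)=0$. This proves (2.6).

The product rule gives
$$dU=-dX-dC+A\hat S\,dt,\qquad dV=-dW-A\hat S\,dt.$$
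As $U(b)=V(b)=0$, (2.7) follows. Finally, $\hat F\{x\}=1/H(x)$ at a complete lifetime, so $\hat F\{x\}/\hat S(x)=1/(U(x)+1)$. This gives (2.8). ∎

**Example.** Take four windows of length 20. One is empty, and the others contain one failure each, at times 11, 12 and 19. The singly censored values are $1,8,9,11,12,19$. Conditions (2.5) hold with
$$\hat F\{12\}=1/7,\qquad \hat F\{19\}=6/7,\qquad \hat\nu=6.$$
This is the maximizer, because after maximization over $\nu$ the log likelihood is concave in the variables $\log\tilde S(c_j)$.

**2.3 The limit laws.** For $\theta>1$, let $p(\theta)$ be the positive solution of $p=1-e^{-\theta p}$. Define

$$\hat\sigma=\hat S(\xi+),\qquad \Pi_K=\{\hat S(c+)/\sigma:\ c\text{ is a censored atom},\ c\ne c_1\}.$$

**Theorem 1.** *Assume (A), and let $K\to\infty$.*

(i) *With probability tending to one, $\Omega_K$ occurs and all censored atoms exceed $\xi$, so that their total mass is $\hat\sigma$. Also $\hat\sigma\to\sigma$ in probability.*

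(ii) *The number and the positions of the points of $\Pi_K$ converge jointly in law to those of a Poisson process $\Pi$ on $(0,1)$ with*
$$E\,\#\{\Pi\cap(0,v]\}=-\log p(2/v),\qquad 0<v\le1 .$$

*In particular, the number of censored atoms converges in law to one plus a Poisson variable with mean $-\log p(2)=0.2271\ldots$. Their masses, read downward from $c_1$ and divided by $\sigma$, converge in law to the lengths of the successive intervals into which $\Pi$ cuts $[0,1]$.*

Next let $\Lambda=-\log S$ and

$$Z(t)=\int_{(0,t]}\frac{dX}{ngS}-\Lambda(t),\qquad \varepsilon_K=\int_0^b\min\{1,(ng)^{-1/2}\}\,dF .$$

The process $Z$ is a centered sum of Horvitz–Thompson type, and $\varepsilon_K\to0$.

**Theorem 2.** *Assume (A). Then $\hat\mu-\mu=O_p(K^{-1/2})$, and $\sup_{t\le t'}|\hat S(t)-S(t)|=O_p(K^{-1/2})$ for every $t'<b$. At the edge,*

$$\log(\hat\sigma/\sigma)=-Z(b)+O_p(\varepsilon_K).\tag{2.9}$$

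The last theorem needs one more assumption.

**(B)** $F$ has a density $f$ on a left neighborhood of $b$, with $f(b-)\in(0,\infty)$. For some $a>0$ and $\gamma\ge0$, $q(b-u)\sim au^\gamma$ as $u\downarrow0$.

Windows of equal length have $\gamma=0$ and $a=1$. Put

$$\beta=\frac{f(b-)}{\gamma+2}\left\{\frac{(\gamma+1)\mu}a\right\}^{1/(\gamma+1)},\qquad
\rho_K=\begin{cases}(\beta K^{-1}\log K)^{1/2},&\gamma=0,\\ K^{-1/(\gamma+2)},&\gamma>0.\end{cases}$$

**Theorem 3.** *Assume (A) and (B).*

(i) *If $\gamma=0$, then $(\hat\sigma-\sigma)/\rho_K$ converges in law to $\mathcal N(0,1)$, and $\rho_K^{-2}\sum_x\hat F\{x\}^2\to1$ in probability.*

(ii) *If $\gamma>0$, then $(\sigma-\hat\sigma)/\rho_K$ converges in law to the mean-zero stable law of index $\alpha=(\gamma+2)/(\gamma+1)$ whose Lévy measure is carried by $(0,\infty)$ and gives mass $\beta v^{-\alpha}$ to $(v,\infty)$.*

(iii) *There are continuous lifetime distributions $F_{K,\theta}\to F$, with mean $\mu$ and tail probabilities $\sigma_{K,\theta}=1-F_{K,\theta}(b)$, that have the following properties.*

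*If $\gamma=0$, then $(\hat\sigma-\sigma_{K,\theta})/\rho_K$ converges in law to $\mathcal N(0,1)$ under $F_{K,\theta}$ for every real $\theta$. For all estimators $\tilde\sigma$ and all $y>0$,*
$$\lim_{m\to\infty}\liminf_{K\to\infty}\sup_{|\theta|\le m}P_{K,\theta}\{|\tilde\sigma-\sigma_{K,\theta}|>y\rho_K\}\ge P\{|\mathcal N(0,1)|>y\}.$$

*If $\gamma>0$, the error of $\hat\sigma$ is $O_p(\rho_K)$ under both $F$ and $F_{K,1}$, and no estimator has error $o_p(\rho_K)$ under both.*

## 3. Proof of Theorem 1

We first collect three facts. Let $\Gamma_0=0$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process. For fixed $L>0$ and large $K$, define $T_L$ by $ng(T_L)=L$. Then $T_L\uparrow b$.

**Fact 1.** *For fixed $k$, $(2\sigma ng(c_j))_{j\le k}$ converges in law to $(\Gamma_j)_{1\le j\le k}$. Each of the events $\{\xi<T_L\}$, $\{\xi<c_k\}$ and $\Omega_K$ has probability tending to one.*

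Indeed, (2.1) gives
$$EX(T_L,b]\le L\{F(b)-F(T_L)\}\to0,\qquad EC(T_L,b]\to2\sigma L,$$
$$EW(T_L,b]\ge G(b)L/(b-T_L)\to\infty .$$
By (2.3), counts in disjoint intervals above $b/2$ are multinomial, so the Poisson approximation gives the convergence in law. Taking $L$ large shows that $P(\xi<c_k)\to1$. Taking $L$ small shows that $P(c_1<\max w)\to1$.

**Fact 2.** *For $b/2\le T<b$ and $\eta>0$,*
$$P\left\{\sup_{b/2\le t\le T}\left|\frac{C(t,b]}{EC(t,b]}-1\right|>\eta\right\}\le\frac1{\eta^2EC(T,b]},$$
*and the same holds for $W$.*

By (2.3), $C(t,b]$ counts the exceedances of $t$ in an iid sample. The ratio is therefore a martingale in $t$, and Doob's inequality applies.

**Fact 3.** *The slopes of the faces of the least concave majorant of $\{(j,\Gamma_j):j\ge0\}$ form a Poisson process. The mean number of slopes above $\theta>1$ is $-\log p(\theta)$.*

By Theorem 9 of Abramson and Pitman (2011), the lengths and increments of these faces form a Poisson process with intensity $j^{-1}P(\Gamma_j\in dy)1\{y>j\}$. This gives the first assertion. No slope exceeds $\theta$ exactly when, for every $j$, at least $j$ of the points $\Gamma_i$ fall in $(0,\theta j]$. This is the survival condition for a branching process with Poisson($\theta$) offspring, explored one individual at a time. It has probability $p(\theta)$, which identifies the mean.

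The next lemma is essentially the consistency theorem of Soon and Woodroofe (1996). We give a proof by a maximum principle, which also yields the limits of $U$ and $V$.

**Lemma 3.1.** *In probability, $\hat G\to G$, $U/n\to gS$ and $V/n\to qG$ uniformly on $[0,b]$, and $\hat S\to S$ uniformly on compact subsets of $[0,b)$.*

**Proof.** By the subsequence criterion, we may fix a sequence of data sets in $\Omega_K$ along which the tails of $X/n$, $C/n$ and $W/n$ converge uniformly to their means.

We first bound $\hat\mu$. Since $V(0)=K$ and $A\le K/\hat\mu$, (2.7) gives $K-W(0,b]\le bK/\hat\mu$. Thus $\hat\mu$ is bounded above. Next, $U(t)\ge N-(X+C)(0,t]$ and $N/n\to g(0)>0$. So $U/n$ is bounded away from zero on some interval $[0,t_0]$. By the equality in (2.8), $\hat S(t_0)$ is bounded away from zero, and hence so is $\hat\mu$. In particular $A/n$ is bounded.

By Helly's theorem, along a further subsequence $\hat S\to S_1$ and $A/n\to q_1$ pointwise, and $\hat G\to G_1$ uniformly on $[0,b]$, with $G_1'=-S_1$ a.e. Put
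$$D(t)=\int_t^b(q_1S_1-qS),\qquad s=S_1/S,\qquad\psi=G_1-sG .$$
By (2.2) and (2.7), uniformly on $[0,b]$,
$$U/n\to gS-D,\qquad V/n\to qG+D=q_1G_1.$$
Since $V(0)/n=\mu$, we have $D(0)=D(b)=0$. Direct calculation gives

$$(D/G)'=q_1S\psi/G^2\quad\text{a.e.},\tag{3.1}$$

$$\psi(t_2)-\psi(t_1)=\int_{t_1}^{t_2}\{s(t_1)-s\}S+\{s(t_1)-s(t_2)\}G(t_2).\tag{3.2}$$

Suppose $D\ge0$ on $[t_1,t_2]\subset[0,b)$. Passing to the limit in (2.8) gives
$$S_1(t_2)\le S_1(t_1)\exp\left(-\int_{t_1}^{t_2}\frac{g\,dF}{gS}\right)=S_1(t_1)\frac{S(t_2)}{S(t_1)}.$$
Thus $s$ is nonincreasing on any such interval, and $\psi$ is nondecreasing there by (3.2). On an interval where $D\le0$, equality eventually holds in (2.8), and the opposite conclusions follow.

Consider a component interval of $\{D>0\}$. The function $D/G$ vanishes at both ends, so by (3.1) $\psi$ takes a positive value and later a negative one. This contradicts the monotonicity just proved. A component of $\{D<0\}$ is excluded in the same way.

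Hence $D=0$, and $s$ is constant on $[0,b)$, equal to $s(0)=1$. It follows that $q_1=q$ a.e. and $G_1=G$. Every subsequential limit is therefore the asserted one. The convergence of $\hat S$ is locally uniform because $\hat S$ is monotone and $S$ is continuous. ∎

**Lemma 3.2.** (a) *$\sup_{t\le c_1}|A(t)/(nq(t))-1|\to0$ in probability.*

(b) *Let $\epsilon>0$. For every sufficiently large $L$, and then all large $K$, the following holds with probability at least $1-\epsilon$: $\xi<T_L<c_1$, and*
$$\tfrac12ng(t)\le H(t)\le3ng(t),\qquad|\hat S(t+)-S(t)|\le\epsilon\qquad(0\le t\le T_L).\tag{3.3}$$

**Proof.** On a fixed interval $[0,t']$ with $t'<b$, both parts follow from Lemma 3.1. We consider $t\ge t'>b/2$.

(a) By (2.6), $A(t)$ lies between $W(t,b]/\hat G(t')$ and $W(t,b]/\hat G(b)$. By (2.1), $EW(t,b]$ lies between $nq(t)G(b)$ and $nq(t)G(t')$. For each fixed $l>0$, Fact 2 gives $W(t,b]/EW(t,b]\to1$ uniformly on $[t',T_l]$. Now take $t'$ near $b$, and take $l$ small enough that $c_1\le T_l$ with probability near one.

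(b) Fix a small $\eta>0$ and choose $t'$ with $S(t')\le(1+\eta)\sigma$. Use Facts 1 and 2, Lemma 3.1 and part (a). For large $L$ and then large $K$, with probability at least $1-\eta$ we have $\xi<T_L<c_1$ and
$$|\hat S(t'+)-\sigma|\le2\eta\sigma,\qquad A\le(1+\eta)nq\ \text{ on }[0,c_1],$$
$$\left|\frac{C(t,b]}{2\sigma ng(t)}-1\right|\le2\eta\ \text{ on }[t',T_L].$$
Since $\hat S$ is nonincreasing, (2.6) gives
$$H(t)\ge ng(t)\left\{2\,\frac{1-2\eta}{1+2\eta}-(1+\eta)\right\}\ge\tfrac12ng(t),\qquad t'\le t\le T_L.\tag{3.4}$$
So this interval contains no censored atom, and
$$\hat F(t',T_L]\le2\int_{(t',b]}\frac{dX}{ng}.$$
The right side has mean at most $2\eta\sigma$. Outside a further event of probability at most $2\sqrt\eta$, we conclude that $|\hat S(t+)-\sigma|\le(2\eta+\sqrt\eta)\sigma$ on $[t',T_L]$.

Finally, let $c^*$ be the first atom beyond $T_L$. Then $H(c^*)=0$ and $\hat S(c^*)=\hat S(T_L+)$. Hence, for $t'\le t\le T_L$,
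$$H(t)\le\int_{(t,c^*]}\frac{dC}{\hat S}\le\frac{C(t,b]}{\hat S(T_L+)}\le3ng(t).$$
Taking $\eta$ small enough completes the proof. ∎

**Proof of Theorem 1.** On the event of Lemma 3.2(b), all censored atoms exceed $T_L>\xi$, and $\hat\sigma=\hat S(T_L+)$. This proves (i).

By Fact 1 we may now fix $k$ so large that, with limiting probability as near one as we please, $\xi<c_{k+1}$ and all censored atoms are among $c_1,\ldots,c_k$. On this event put
$$r_j=\frac{2\sigma}{\hat S(c_j)},\qquad R_j=\sum_{i\le j}r_i,\qquad\Gamma_{K,j}=2\sigma\int_{c_{j+1}}^{c_1}A\qquad(j\le k),$$
with $R_0=\Gamma_{K,0}=0$. Then $r_k=2\sigma/\hat\sigma$, and by (2.6),
$$R_j-\Gamma_{K,j}=2\sigma H(c_{j+1})\ge0 .$$

The polygon $R$ is concave. It has a corner at $j$ exactly when $c_{j+1}$ is an atom, and then $R_j=\Gamma_{K,j}$. Up to its last corner, $R$ therefore coincides with the least concave majorant of $\{(j,\Gamma_{K,j}):0\le j\le k\}$. After that corner, or after 0 if there is none, the majorant lies below a line of slope $r_k$ that starts at the same point. Its remaining slopes are thus at most $r_k$.

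At a corner $j$ we have $\hat S(c_{j+1}+)/\sigma=2/r_j$. Consequently
$$\Pi_K=\{2/\theta:\ \theta\text{ is the slope of a face of this majorant},\ \theta>2\sigma/\hat\sigma\}.\tag{3.5}$$

By Lemma 3.2(a) and Fact 1, $(\Gamma_{K,j})_{j\le k}$ converges in law to $(\Gamma_{j+1}-\Gamma_1)_{j\le k}$, which is distributed as $(\Gamma_j)_{j\le k}$. Also $2\sigma/\hat\sigma\to2$. Almost surely, no three points of the limiting walk are collinear and no chord has slope 2. The continuous mapping theorem therefore applies to the right side of (3.5).

The faces of slope greater than 2 are those to the left of the maximizer of $\Gamma_j-2j$. Since $\Gamma_j-2j\to-\infty$, for all large $k$ they are the same as for the infinite walk. Letting $k\to\infty$ and using Fact 3 proves (ii). ∎

## 4. Proof of Theorem 2

We use a finite-sample form of (3.1) and replace the maximum principle by an energy inequality.

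Fix a large $L\ge1$ and put $T=T_L$. By Lemma 3.2 it suffices to work on the event where $\Omega_K$ occurs, $\xi<T<c_1$, and on $[0,T]$
$$A\asymp nq,\qquad H\asymp U\asymp U+1\asymp ng,\qquad\hat S(t+)\ge\sigma/2 .$$
The constants in $\asymp$ and $\lesssim$ do not depend on $K$ or $t$. Put $\|\varphi\|^2=\int_0^T\varphi^2q\,dt$. Let $Z_1(t)$ and $Z_2(t)$ be the centered versions of $(X+C)(t,b]$ and $W(t,b]$.

**Lemma 4.1.** *For $t<b$,*
$$E\sup_{u\le t}Z(u)^2\lesssim n^{-1}\left(1+\int_0^t\frac{dF}g\right).\tag{4.1}$$
*For deterministic functions $\varphi=\varphi_K\ge0$,*
$$\int_{(0,T]}\varphi\,\{|Z_1|+(ng)^{1/2}\}\,dX=O_p\left(\int_0^T\varphi\,(ng)^{3/2}dF\right).\tag{4.2}$$

**Proof.** Let $X_1$ be the contribution of the first window to $X$. The variables $\int_{(0,u]}dX_1/(gS)$, $u\le t$, are nonnegative and increase with $u$, so they form a VC-subgraph class of index at most 2. For such a class the second moment of the supremum of the empirical process is at most a universal constant times that of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Splitting the envelope at $b/2$ and using (2.3) gives (4.1).

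For a complete lifetime $x$ from window $i$, split $Z_1(x)$ into the contribution of window $i$ and that of the others. The latter process is independent of window $i$, and by (2.2) and (2.3) its variance at $t$ is $\lesssim ng(t)$. Its contribution to (4.2) has expectation of the stated order.

The contribution of window $i$ is bounded if $x>b/2$. If $x\le b/2$, it is at most a constant plus the largest number of failures in a window, which is $O_p(n^{1/2})$. In both cases it is $O_p(1)(ng(x))^{1/2}$, uniformly in $x\le T$. Now (2.1) gives (4.2). ∎

**Proof of Theorem 2.** Define
$$\hat n=\int_0^TA\hat S\Big/\int_0^TqS,\qquad D(t)=\int_t^T(A\hat S-\hat nqS),\qquad\delta=D/G ,$$
so that $\delta(0)=\delta(T)=0$. By (2.7),
$$\int_0^bA\hat S=K-W(0,b],\qquad 0\le\int_T^bA\hat S\le(X+C)(T,b]=O_p(1).$$
Also $n\int_T^bqS\le L$. Hence $\hat n-n=O_p(n^{1/2})$, and the function
$$e(t)=(\hat n-n)\int_t^TqS+\int_T^b(A\hat S-nqS)$$
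satisfies $|e|\le O_p(1)(ng)^{1/2}$ on $[0,T]$. From (2.2) and (2.7),
$$U+1=ngS-D+Q_1,\qquad V=\hat nqG+D+Q_2,\tag{4.3}$$
where $Q_1=1+Z_1-e$ and $Q_2=Z_2+e-(\hat n-n)qG$.

Put $s(t)=\hat S(t+)/S(t)$, $\psi=\hat G-sG$ and $\omega=AS/G^2\asymp nq$. The second identity in (4.3) gives
$$\delta'=\omega(\psi-Q_2/A)\quad\text{a.e.}\tag{4.4}$$
On $[0,T]$ the estimated hazard measure is $d\hat\Lambda=dX/(U+1)$. The first identity in (4.3) gives
$$d\hat\Lambda-d\Lambda=dZ+\frac{D-Q_1}{(U+1)ngS}\,dX.\tag{4.5}$$
Writing $s_-$ for the left limit of $s$, we also have $d\psi=-G\,ds=Gs_-(d\hat\Lambda-d\Lambda)$.

Introduce the positive measure
$$d\kappa=\frac{G^2s_-}{(U+1)ngS}\,dX\asymp\frac{dX}{(ng)^2}.$$
Then (4.4) becomes $\delta'/\omega=\chi+\zeta$, where
$$\chi(t)=\psi(0)+\int_{(0,t]}\delta\,d\kappa,\qquad
\zeta(t)=\int_{(0,t]}Gs_-\,dZ-\int_{(0,t]}\frac{Q_1}G\,d\kappa-\frac{Q_2(t)}{A(t)} .$$

We claim that $\|\zeta\|=O_p(n^{-1/2})$, and treat its three terms in turn.

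The function $Gs_-$ is a product of three uniformly bounded monotone functions. By integration by parts, the first term is $\lesssim\sup_{u\le t}|Z(u)|$ in absolute value. The required bound follows from (4.1), because $\int_0^bq(t)\int_0^tg^{-1}dF\,dt\le1$.

By Minkowski's inequality, the norm of the second term is
$$\lesssim\int_{(0,T]}|Q_1|\,g^{1/2}(ng)^{-2}\,dX,$$
which is $O_p(n^{-1/2})$ by (4.2).

For the third term, $g\le bq$ gives $|Q_2|\le|Z_2|+O_p(1)(nq)^{1/2}$, and $EZ_2^2\le\mu nq$. Its squared norm is therefore $\lesssim n^{-2}\int_0^TQ_2^2/q=O_p(n^{-1})$. This proves the claim.

Since $\delta$ vanishes at both ends, $\int_0^T\delta'\chi=-\int\delta^2d\kappa\le0$. Therefore
$$\int_0^T\frac{\delta'^2}\omega\le\int_0^T\delta'\zeta\le\left(\int_0^T\frac{\delta'^2}\omega\right)^{1/2}\left(\int_0^T\omega\zeta^2\right)^{1/2},$$
and $\int_0^T\delta'^2/\omega\lesssim n\|\zeta\|^2=O_p(1)$. The Cauchy–Schwarz inequality on $[t,T]$ now gives $|D|\le O_p(1)(ng)^{1/2}$ uniformly on $[0,T]$. Combining this with (4.2), we obtain, for deterministic $\varphi\ge0$,
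$$\int_{(0,T]}\varphi\,(|D|+|Q_1|+1)\,dX=O_p\left(\int_0^T\varphi\,(ng)^{3/2}dF\right).\tag{4.6}$$

By (2.8), $-\log\hat S(t+)$ differs from $\hat\Lambda(t)$ by at most $\int_{(0,t]}U^{-2}dX$. So (4.5) and (4.6) give, for every deterministic $t'\le T$,
$$\sup_{t\le t'}\left|\log\hat S(t+)+\int_{(0,t]}\frac{dX}{ngS}\right|=O_p\left(\int_0^{t'}(ng)^{-1/2}dF\right).$$
Taking $t'=T$ and recalling that $\xi<T$ proves (2.9). Taking $t'$ fixed and using (4.1) proves the rate on $[0,t']$.

Finally,
$$\hat\mu-\mu=\psi(0)=\frac{\delta'(t)}{\omega(t)}-\zeta(t)-\int_{(0,t]}\delta\,d\kappa\quad\text{for a.e. }t.$$
Each term on the right is $O_p(n^{-1/2})$ in $L^2[0,b/2]$, which gives the rate for $\hat\mu$. ∎

## 5. Proof of Theorem 3

Under (B), $g(b-u)\sim au^{\gamma+1}/(\gamma+1)$. Thus $\varepsilon_K$ has order $K^{-1/2}$, $K^{-1/2}\log K$ or $K^{-1/(\gamma+1)}$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. In every case $\varepsilon_K=o(\rho_K)$. By (2.9), the limit of $(\sigma-\hat\sigma)/\rho_K$ is that of $\sigma Z(b)/\rho_K$.

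**5.1 The stable limit.** The variable $\sigma Z(b)$ is the centered average of $K$ independent copies of $Y=\mu\sigma\int dX_1/(gS)$. Lifetimes up to $b/2$ contribute to $Y$ a term with all moments finite, and at most one lifetime exceeds $b/2$. If $u_v$ solves $g(b-u_v)=\mu/v$, then as $v\to\infty$,
$$P(Y>v)\sim\frac1\mu\int_{b-u_v}^bg\,dF\sim\frac{f(b-)u_v}{(\gamma+2)v}\sim\beta v^{-\alpha}.$$
For $\gamma>0$ we have $1<\alpha<2$ and $K^{1/\alpha-1}=\rho_K$. Part (ii) follows from the classical stable limit theorem for iid sums (Feller, 1971, Section XVII.5).

**5.2 The normal limit.** For any $\gamma\ge0$, put
$$u_K=K^{-1/(\gamma+2)},\qquad J=(b/2,b-u_K],\qquad I=\int_J\frac{dF}g,\qquad h=\frac{1_J}{(nI)^{1/2}g}.$$
Then $I\to\infty$ and $n\int h^2g\,dF=1$. If $\gamma>0$, then $I/n\asymp\rho_K^2$. If $\gamma=0$, then $I/n\sim\rho_K^2$ and $\sup h\to0$.

Let $\gamma=0$. We have
$$(n/I)^{1/2}\sigma Z(b)=\int h\,d(X-EX)+o_p(1).\tag{5.1}$$
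To see this, note that the part of the left side coming from $(0,b/2]$ has variance $O(1/I)$. The part from $(b-u_K,b]$ has absolute mean $O(I^{-1/2})$. On $J$, replacing $\sigma/S$ by 1 causes an error of variance at most $I^{-1}\int_J(\sigma/S-1)^2g^{-1}dF\to0$. The integral in (5.1) is a sum of uniformly small independent terms with total variance tending to 1, so it is asymptotically $\mathcal N(0,1)$.

Next, $\sum_x\hat F\{x\}^2=\int H^{-2}dX$. Work on the event of Section 4, where $H\asymp ng$. Lifetimes in $(0,b/2]$ contribute $O_p(1/n)$. Those beyond $b-u_K$ contribute
$$\lesssim\left(\int_{(b-u_K,b]}\frac{dX}{ng}\right)^2=O_p(1/n).$$
The variable $\int h^2dX$ has mean 1 and variance at most $\sup h^2$. Hence $\int_J(ng)^{-2}dX=(I/n)(1+o_p(1))$.

It remains to replace $ng$ by $H=U/\hat S(\cdot+)$ on $J$. Lemma 3.2 gives $\hat S(t+)/S(t)\to1$ uniformly for $t\le\xi$. By (4.3) and (4.6),
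$$\int_J\left|\frac U{ngS}-1\right|\frac{dX}{(ng)^2}=O_p\left(\int_J(ng)^{-3/2}dF\right)=o_p(I/n),$$
since $\inf_Jng\to\infty$. This proves (i).

**5.3 The lower bounds.** We use a truncated perturbation, in the spirit of Groeneboom and Jongbloed (1995), who found the rate $(K^{-1}\log K)^{1/2}$ in Wicksell's problem.

On $(0,b]$ let $dF_{K,\theta}=(1+\theta h)\,dF$, with $\theta$ real if $\gamma=0$ and $\theta=1$ otherwise. Beyond $b$ let
$$1-F_{K,\theta}(b+u)=\lambda S(b+\lambda'u),$$
where $\lambda$ makes $F_{K,\theta}$ continuous and $\lambda'$ makes its mean equal to $\mu$. For large $K$ this defines a distribution, and $\lambda,\lambda'\to1$. Moreover,
$$\sigma_{K,\theta}=\sigma-\theta(I/n)^{1/2}.\tag{5.2}$$

Put $h_1(t)=\int_0^th\,dF$ and $h_2(t)=\int_0^th_1$. On $[0,b]$ the perturbation replaces $S$ by $S-\theta h_1$ and $G$ by $G+\theta h_2$. By (2.3), at most one factor in the likelihood of a window changes. The likelihood ratio of window $i$ is therefore exactly $1+\theta\phi_i$, where
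$$\phi_i=\int h\,dX_i-\int\frac{h_1}S\,dC_i+\int\frac{h_2}G\,dW_i,\qquad E\phi_i=0,$$
and $X_i,C_i,W_i$ are the contributions of that window.

Since $Eh_2(B)^2\le b\int h_1^2q$, the last two terms contribute $O(n\int h_1^2q)$ to $KE\phi_1^2$. By Minkowski's inequality,
$$n\int h_1^2q\le I^{-1}\left(\int_Jg^{-1/2}dF\right)^2\to0 .$$
For the convergence, split $J$ at a fixed $t'<b$ and apply the Cauchy–Schwarz inequality beyond $t'$. This bounds the upper limit by $F(b)-F(t')$, which is arbitrarily small. Hence $KE\phi_1^2\to1$.

If $\gamma>0$, the likelihood ratio of the whole sample has bounded second moment $(1+E\phi_1^2)^K$. The laws under $F_{K,1}$ are thus contiguous to those under $F$. Both assertions in (iii) for this case follow from (ii) and (5.2).

If $\gamma=0$, the $\phi_i$ are uniformly small, so the log likelihood ratio is $\theta\sum\phi_i-\theta^2/2+o_p(1)$. By (5.1),
$$(\hat\sigma-\sigma)/\rho_K=-\sum\phi_i+o_p(1).$$
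Le Cam's third lemma and (5.2) give the normal limit under $F_{K,\theta}$. The lower bound is the local asymptotic minimax theorem for this locally asymptotically normal family with unit information, applied to the loss $1\{|\cdot|>y\}$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). ∎

## 6. Some practical consequences

**6.1 The tail probability.** Vardi (1982, Section 4.3), working in discrete time, suggests estimating the tail probability by the combined mass at the largest observation and at $M$. Under (A), with $M=\infty$, this rule gives exactly zero with probability tending to one. The largest observation is then an empty window, which gets no mass by Lemma 2.2.

One should instead add all the masses beyond the largest *complete* lifetime. This gives $\hat\sigma$. For windows of equal length, under (A) and (B), Theorem 3 shows that
$$\hat\sigma\pm1.96\Big(\sum_x\hat F\{x\}^2\Big)^{1/2}$$
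is an asymptotic 95 percent confidence interval for $\sigma$. The neglected terms are smaller only by logarithmic factors, so the approximation may be slow.

**6.2 Jumps near the edge.** In large samples under (A), the estimator has one, two, or more than two censored atoms with probabilities near $0.797$, $0.181$ and $0.022$. These figures hold even when $F$ has no mass near $b$. A large jump shortly before the last singly censored value is therefore not, by itself, evidence that failures concentrate there.

The constant 2 in Theorem 1 is the number of ends of a window. Both ends supply singly censored values, so in (3.4) the first term of $H$ is about twice the second. This excess keeps $H$ positive except among the last few censored values, where the spacings still fluctuate.

**Final remark.** We have not treated unbounded window lengths, the case $F(b)=1$, or lifetimes on a fixed lattice. In particular, Theorem 1 should be applied only to data recorded finely enough that the largest singly censored values are not tied.

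## APPENDIX: PROOF OF LEMMA 2.1

Multiply (2.4) by $\tilde S(0)^{-N}$ and allow $\tilde F$ to be any nonzero finite measure with finite first moment. Since there are $N+K$ observations, the resulting function is unchanged when $(\tilde F,\nu)$ is multiplied by a positive constant.

Move all mass to the nearest complete or singly censored value at or below it, deleting mass that has no such value. Add the lost first moment to $\nu$. This leaves $\tilde G(0)$ and every $\tilde S(c)$ unchanged. It does not decrease any $\tilde F\{x\}$ or $\tilde G(w)$, and it does not increase $\tilde S(0)$. We may therefore restrict attention to probability measures on these finitely many values. There $\mathcal L$ is continuous, and
$$\mathcal L\le\tilde G(0)^{-(K-W(0,b])}\to0\qquad\text{as }\nu\to\infty.$$
Hence a maximizer exists.

At a maximizer, the derivative of the log likelihood with respect to an added mass at $t$ is $1/\hat F\{t\}-H(t)$ if $t$ is a complete lifetime, and $-H(t)$ otherwise. The derivative with respect to $\nu$ is $-A(b)$. All these derivatives are nonpositive. Thus $H\ge0$, $H\,d\hat F\ge dX$ and $A\ge A(b)\ge0$. By Fubini's theorem,
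$$\int H\,d\hat F+\hat\nu A(b)=N+K-C(0,b]-W(0,b]=X(0,b].$$
This forces $H\,d\hat F=dX$ and $\hat\nu A(b)=0$. ∎
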